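# Distributionally Robust Learning under Latent Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the loss of the worst-off subpopulation protects groups that the data do not identify, but for general Lipschitz conditional risks it takes a sample exponential in the dimension $d$. We determine the sample complexity, up to a factor $\log d$ in the exponent, when the covariates are an unknown mixture of log-concave groups. If each group has total variance at most $R^2$ and the conditional risk is $L$-Lipschitz, excess risk $\epsilon$ needs a sample only polynomial in $d$, of degree $O(1+LR/\epsilon)$. The groups need not be separated, smooth or strongly log-concave. At unit variance per coordinate the answer is $\exp(\widetilde\Theta(\sqrt d/\epsilon))$ already for two strongly log-concave groups, although one such group needs only polynomially many samples. The upper bound rests on a dimension-free estimate for optimal transport: every log-concave distribution of total variance $R^2$ is within Wasserstein distance $R/(k+1)$ of a degree-$k$ polynomial image of a Gaussian.

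## 1 Introduction

A dataset that pools several groups rarely records who belongs to which, and a model with low average loss may still fail on one of them. Duchi, Hashimoto and Namkoong [4] propose to guard against this by controlling the loss on every sufficiently large subpopulation of the covariates.

Let $(X,Y)\sim P$ with $X\in\mathbb R^d$. For a loss $\ell$ and a model $\theta\in\Theta$, write $f_\theta(x)=\mathbb E[\ell(\theta;X,Y)\mid X=x]$ for the conditional risk. Given a proportion $\alpha_0\in(0,\frac12]$, *marginal distributionally robust optimization* (DRO) is the problem
$$
\operatorname*{minimize}_{\theta\in\Theta}\ \Big\{\mathcal R(\theta):=\sup_{Q\le P_X/\alpha_0}\mathbb E_{X\sim Q}[f_\theta(X)]\Big\},\tag{1}
$$
where $Q$ ranges over probability distributions.

For Lipschitz conditional risks, the guarantee in [4] decays no faster than $n^{-1/(d+1)}$, and the authors ask for realistic restrictions that allow faster convergence. Some restriction is needed. If $X$ is uniform on $\{\pm1\}^d$, every $[0,1]$-valued function is 1-Lipschitz. Until a covariate repeats, which takes about $2^{d/2}$ draws, noisy labels look the same as labels that are a random deterministic function of $X$.

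We keep the Lipschitz assumption and the supremum over all subpopulations, and we model the heterogeneity that motivates (1). We take
$$
P_X=w_1Q_1+\dots+w_KQ_K,
$$
where the weights and the groups $Q_j$ are unknown and each group has a log-concave density. This nonparametric family contains Gaussian and exponential laws and uniform laws on convex bodies, and it is closed under restriction to convex sets. The groups may overlap in any way.

### 1.1 Overview of results

Suppose that each group has $\operatorname{tr}\operatorname{Cov}(Q_j)\le R^2$ and each $f_\theta$ is $L$-Lipschitz. Our main upper bound, Theorem 2, shows that the variational program of [4], run with a new class of test functions, achieves
$$
\mathcal R(\widehat\theta)-\inf_\theta\mathcal R(\theta)\ \lesssim\ \frac{LR}{\sqrt{\alpha_0}}\cdot\frac{\log d}{\log(n/K)},
$$
up to terms that decay polynomially in $n/K$ and the Rademacher complexity of the model class. For fixed $LR$, any fixed accuracy therefore costs a sample polynomial in $d$. The guarantee degrades continuously when $P_X$ is only close to such a mixture.

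Theorem 3 gives a lower bound of order $\min\{1,LR/\log n\}$ for fixed $\alpha_0$ and $d\le n\le e^{cd}$. It holds for two strongly log-concave groups whose variance in every direction is at most $R^2/d$. For $L=1$, unit variance per coordinate, and the one-parameter loss of Section 5, the picture is as follows.

| Covariate distribution | Logarithm of the sample size for excess risk $\epsilon$ |
|---|---|
| One strongly log-concave group (from [1, 7]) | $O(\epsilon^{-2}\log d)$ |
| Any fixed number $K\ge2$ of log-concave groups (this paper) | between $c\sqrt d/\epsilon$ and $C\sqrt d\log d/\epsilon$ |
| Unrestricted | $\Omega(d)$ |

The cost of the second group can be paid in unlabeled covariates, after which $d^{O(\log d/\epsilon^2)}$ labels suffice (Proposition 2).

The main tool is Theorem 1, which approximates any log-concave distribution by a degree-$k$ polynomial image of a Gaussian with error $R/(k+1)$. The rate matters: an error of $R/\sqrt k$ would give nothing better than $e^{cd}$ in the middle row. The same arguments determine the minimax rate for estimating a log-concave distribution in Wasserstein distance, up to a factor $\log d$ (Corollary 1).

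Two questions remain open. We do not close the $\log d$ gap. Also, our guarantee is statistical: the program is convex for convex losses, but it has exponentially many constraints, and we give no efficient way to solve it.

### 1.2 Related work

**Worst-case subpopulations.** Problem (1), its dual, and the restriction of the dual to a class of test functions are from [4]. The lower bound there concerns $n\to\infty$ with $d$ fixed, so it does not conflict with ours. Robustness to joint shifts in $(X,Y)$ has dimension-free rates but is more conservative [5]. Li, Mittal, Namkoong and Xia [17] bound the error in evaluating a fixed model by the error in estimating its conditional risk. Our results say when that second error can be made small.

**Regression under one log-concave law.** Bizeul and Klartag [1] learn Lipschitz functions by polynomial regression, assuming a rate of polynomial approximation. The Gaussian rate was recently proved for all strongly log-concave laws [7]. Theorem 3 shows that no method extends the resulting sample bound to a mixture of two such laws. Estimating the groups first in Hellinger distance would not give our upper bound, since that problem has the curse of dimensionality [8].

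**Transport maps.** Differentiating the Monge–Ampère equation twice is the method of Caffarelli [2], Kolesnikov [15], and Klartag and Kolesnikov [10]. Related computations for moment measures underlie [16]. The closest precedent for Theorem 1 is [15], which bounds third derivatives of the transport potential in its own Hessian metric, and in the Euclidean metric for strongly log-concave targets. Our estimate is Euclidean and depends only on the total variance.

The auxiliary Lemma 3 combines existing ideas: the heat-flow map of Kim and Milman [9], the averaged contraction of Mikulincer and Shenfeld [18], the covariance bounds of [11, 16], and splitting along principal directions [20].

**Random polytopes.** Intersections of exponentially many random halfspaces appear in [19, 14]. Eldan [6] deletes a Poisson family of caps to hide the volume of a convex body from polynomially many samples. We use such a deletion in many coordinate blocks at once, so that small displacements add up to a gap that a Lipschitz function can detect.

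## 2 Variational Approximation to the Worst-Case Loss

Throughout, $d\ge2$, and $c,C$ are positive universal constants that may change between appearances. We write $\gamma$ for the standard Gaussian law and its density, and $W_1,W_2$ for the Wasserstein distances. Let $\mathcal F$ be the class of $L$-Lipschitz functions $\mathbb R^d\to[0,1]$.

**Assumption A1.** The loss takes values in $[0,1]$.

**Assumption A2.** For every $\theta\in\Theta$, the conditional risk $f_\theta$ has a version in $\mathcal F$.

The worst-case risk has the two standard forms [4, Lemma 1 and its proof]
$$
\mathcal R(\theta)=\sup_{0\le h\le1,\ \mathbb Eh=\alpha_0}\frac{\mathbb E[h(X)f_\theta(X)]}{\alpha_0}
=\inf_{\eta\in[0,1]}\Big\{\eta+\frac{\mathbb E(f_\theta(X)-\eta)_+}{\alpha_0}\Big\}.\tag{2}
$$
Given a finite class $\mathcal G\subset\mathcal F$ and $\delta\in(0,1]$, define the test functions
$$
\mathcal H=\big\{\mathbf 1\{g\ge i\delta\}:\ g\in\mathcal G,\ i=0,\dots,\lfloor1/\delta\rfloor+1\big\}\tag{3}
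$$
and the objective
$$
\mathcal R_{\mathcal H}(\theta)=\inf_{\eta\in[0,1]}\Big\{\eta+\frac1{\alpha_0}\max_{h\in\mathcal H}\mathbb E\big[h(X)(\ell(\theta;X,Y)-\eta)\big]\Big\}.\tag{4}
$$
This objective involves no conditional expectation. It is accurate whenever $\mathcal G$ approximates the conditional risk.

**Lemma 1.** *Under A1 and A2, for every $\theta\in\Theta$,*
$$
0\le\mathcal R(\theta)-\mathcal R_{\mathcal H}(\theta)\le\frac2{\sqrt{\alpha_0}}\Big(\delta+\min_{g\in\mathcal G}\|f_\theta-g\|_{L^2(P_X)}\Big).
$$

The proof is in Section A.1. Since $P_X$ is unknown, we need one small class $\mathcal G$ that works for all mixtures at once.

## 3 One Class of Test Functions for All Log-Concave Mixtures

Fix $B\ge R>0$. Let $\mathcal Q$ be the set of distributions on $\mathbb R^d$ with a log-concave density, total variance $\operatorname{tr}\operatorname{Cov}\le R^2$, and mean of norm at most $B$. The bound $B$ will enter only through a logarithm. Let $\mathcal Q_K$ be the set of mixtures of $K$ members of $\mathcal Q$, and measure misspecification by
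$$
\Delta_K(P_X)=\inf_{P'\in\mathcal Q_K}W_2(P_X,P').
$$

### 3.1 Approximating the groups

**Theorem 1.** *Let $Q$ have a log-concave density on $\mathbb R^d$, and let $k\ge1$ be an integer. There is a polynomial map $\pi:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ such that the law $\pi_\#\gamma$ of $\pi(Z)$, $Z\sim\gamma$, satisfies*
$$
W_2(Q,\pi_\#\gamma)\le\frac{\sqrt{\operatorname{tr}\operatorname{Cov}(Q)}}{k+1}.
$$

The proof, in Section A.2, shows that the optimal transport map $T$ from $\gamma$ to a regular log-concave law satisfies
$$
3\int\|D^2T\|_{\rm HS}^2\,d\gamma\le\int\|DT\|_{\rm HS}^2\,d\gamma .\tag{5}
$$
This reverses the direction of the Poincaré inequality, and it forces the Hermite coefficients of $T$ to decay. Polynomial maps have few parameters, so we obtain a small net (see Section A.3).

**Lemma 2.** *For each $k\ge1$, the set $\mathcal Q$ contains a $(4R/k)$-net for $W_2$ whose cardinality has logarithm at most $d^{Ck}\log(2B/R)$.*

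### 3.2 Approximating the conditional risk

We next discretize $\mathcal F$ relative to one known group. We use partitions because those for different groups can be intersected.

**Lemma 3.** *Let $Q\in\mathcal Q$ have covariance at most $\sigma^2I$, let $k\ge1$, and let $\delta\in(0,1]$. Then $\mathcal F$ has a partition into at most $\exp(d^{Ck}\log(2/\delta))$ cells, each of $L^2(Q)$-diameter at most*
$$
\delta+CL\min\Big\{\frac Rk,\ \sigma\sqrt{\frac{\log d}{k}}\Big\}.
$$

We prove this in Section A.4. Together, Lemmas 2 and 3 give the class we need (see Section A.5).

**Proposition 1.** *For $k\ge1$ and $\delta\in(0,1]$ there is a finite $\mathcal G\subset\mathcal F$ with $\log|\mathcal G|\le Kd^{Ck}\log\frac{2B}{R\delta}$ such that, for every distribution $P_X$ and every $f\in\mathcal F$,*
$$
\min_{g\in\mathcal G}\|f-g\|_{L^2(P_X)}\le\delta+\frac{CLR}{k}+2L\Delta_K(P_X).
$$

## 4 Risk Bounds for Log-Concave Mixtures

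### 4.1 The empirical estimator

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from $P$. Fix $k$, set $\delta=n^{-1/2}$, take $\mathcal G$ from Proposition 1, and form $\mathcal H$ by (3). The class $\mathcal H$ depends only on $(d,K,L,R,B,k,n)$. We let $\widehat\theta$ minimize
$$
\widehat{\mathcal R}(\theta)=\inf_{\eta\in[0,1]}\Big\{\eta+\frac1{\alpha_0}\max_{h\in\mathcal H}\frac1n\sum_{i=1}^nh(X_i)\big(\ell(\theta;X_i,Y_i)-\eta\big)\Big\}.\tag{6}
$$
Because $h\ge0$, this problem is jointly convex in $(\theta,\eta)$ when the loss is convex in $\theta$. As usual, we assume that a minimizer exists and that suprema are measurable.

### 4.2 Uniform convergence

Let $\mathfrak R_n=\mathbb E\sup_\theta|\frac1n\sum_i\varepsilon_i\ell(\theta;X_i,Y_i)|$, where the $\varepsilon_i$ are independent random signs. This is the complexity that governs ordinary empirical risk minimization.

**Theorem 2.** *Let A1 and A2 hold, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, both $\sup_\theta|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|$ and $\mathcal R(\widehat\theta)-\inf_\theta\mathcal R(\theta)$ are at most*
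$$
\frac{CL}{\sqrt{\alpha_0}}\Big(\frac Rk+\Delta_K(P_X)\Big)+\frac C{\alpha_0}\left(\mathfrak R_n+\sqrt{\frac{Kd^{Ck}\log(2nB/R)+\log(1/\zeta)}n}\right).
$$

Section A.6 contains the proof. Taking $k$ of order $1+LR/(\epsilon\sqrt{\alpha_0})$ gives the polynomial sample bound in the abstract. Taking the largest $k$ with $d^{Ck}\le\sqrt{n/K}$ gives the rate in Section 1.1.

**Fewer labels.** Unlabeled covariates allow us to discard most of $\mathcal G$ before seeing any loss.

**Proposition 2.** *Suppose $P_X\in\mathcal Q_K$ and each group has covariance at most $\sigma^2I$. Let $s\in(0,1]$. From $\lceil s^{-4}\log(2|\mathcal G|/\zeta)\rceil$ unlabeled covariates one can select $\mathcal G'\subset\mathcal G$ such that, with probability at least $1-\zeta$, the set $\mathcal G'$ is a $3s$-net of $\mathcal G$ in $L^2(P_X)$ and*
$$
\log|\mathcal G'|\le K\,d^{\,C(1+L^2\sigma^2\log d/s^2)}\log(2/s).
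$$

We prove this in Section A.7. If we run (6) with $\mathcal G'$ on an independent labeled sample, the proof of Theorem 2 applies with $\log|\mathcal G'|$ in place of $\log|\mathcal G|$ and an additional error $Cs/\sqrt{\alpha_0}$.

## 5 Fundamental Hardness of Two Groups

We use the linear loss from the lower bound of [4], rescaled to take values in $[0,1]$:
$$
\Theta=[0,1],\qquad Y\in\{\pm1\},\qquad \ell(\theta;X,Y)=\tfrac12(1+\theta Y).
$$
Call a density $e^{-V}$ *strongly log-concave at scale $\sigma$* if $V-|x|^2/(2\sigma^2)$ is convex, where $V$ may take the value $+\infty$. Its covariance is then at most $\sigma^2I$.

Let $\mathfrak P$ consist of the laws satisfying A2 whose covariate distribution is an equal mixture of two such densities with means of norm at most $\sigma\sqrt d$. These mixtures lie in $\mathcal Q_2$ with $R=B=\sigma\sqrt d$. The minimax excess risk is
$$
\mathcal M_n=\inf_{\widehat\theta}\sup_{P\in\mathfrak P}\mathbb E_P\Big[\mathcal R(\widehat\theta;P)-\inf_\theta\mathcal R(\theta;P)\Big].
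$$

**Theorem 3.** *If $\log(2nd)\le cd/\log(1/\alpha_0)$, then*
$$
\mathcal M_n\ge c\min\Big\{1,\ \frac{L\sigma\sqrt d}{\log(2nd)}\Big\}.
$$

The proof, in Section A.8, constructs two groups that a sample of size $n$ cannot tell apart, although most of one lies at distance of order $\sigma\sqrt d/\log(2nd)$ or more from the support of the other.

For this loss $\mathfrak R_n\le n^{-1/2}$, so Theorems 2 and 3 nearly match. Fix $\alpha_0$ and $L=\sigma=1$, and let $n^\star(\epsilon)$ be the least $n$ with $\mathcal M_n\le\epsilon$. For large $d$ and $d^{-1/2}\le\epsilon\le c$,
$$
\frac{\sqrt d}{\epsilon}\ \lesssim\ \log n^\star(\epsilon)\ \lesssim\ \frac{\sqrt d}{\epsilon}\log d,
$$
with constants depending only on $\alpha_0$.

The same net and the same construction apply to estimating a single log-concave distribution (see Section A.9).

**Corollary 1.** *Let $B=R$ and $d\le n\le e^{cd}$. Over estimators $\widehat Q$ based on $n$ independent draws from $Q$,*
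$$
\frac{cR}{\log n}\le\inf_{\widehat Q}\sup_{Q\in\mathcal Q}\mathbb E\,W_1(\widehat Q,Q)\le\frac{CR\log d}{\log n}.
$$

## A Proofs

We use three elementary facts repeatedly.

- A ball of radius $a$ in an $N$-dimensional normed space has a $\delta$-net of size at most $(1+2a/\delta)^N$.
- If $F=\sum_jF_j$ is the expansion of $F$ into Hermite components of degree $j$, then $\int\|DF\|_{\rm HS}^2d\gamma=\sum_jj\|F_j\|^2$ and $\int\|D^2F\|_{\rm HS}^2d\gamma=\sum_jj(j-1)\|F_j\|^2$. Here $\|\cdot\|$ is the $L^2(\gamma)$ norm.
- By coupling and Minkowski's inequality, any $f,g\in\mathcal F$ satisfy
$$
\|f-g\|_{L^2(Q)}\le\|f-g\|_{L^2(Q')}+2L\,W_2(Q,Q').\tag{7}
$$

### A.1 Proof of Lemma 1

For $h\in\mathcal H$ we have $\mathbb E[h(\ell-\eta)]=\mathbb E[h(f_\theta-\eta)]\le\mathbb E(f_\theta-\eta)_+$. By (2), $\mathcal R_{\mathcal H}\le\mathcal R$.

For the other direction, fix $g\in\mathcal G$ and let $\bar g=\delta\lfloor g/\delta\rfloor$. The means of the indicators $\mathbf 1\{g\ge i\delta\}$ decrease from 1 to 0. Hence a convex combination $h^\star$ of two consecutive indicators has mean $\alpha_0$. This $h^\star$ maximizes $\mathbb E[h\bar g]$ over all $h$ feasible in (2).

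Every feasible $h$ has $\|h\|_{L^2(P_X)}\le\sqrt{\alpha_0}$. Applying Cauchy–Schwarz twice gives
$$
\frac{\mathbb E[h^\star f_\theta]}{\alpha_0}\ge\mathcal R(\theta)-\frac2{\sqrt{\alpha_0}}\|f_\theta-\bar g\|_{L^2(P_X)}.
$$
Since $h^\star$ lies in the convex hull of $\mathcal H$, the expression in braces in (4) is, for every $\eta$, at least
$$
\eta+\mathbb E[h^\star(f_\theta-\eta)]/\alpha_0=\mathbb E[h^\star f_\theta]/\alpha_0.
$$
The bound $|g-\bar g|\le\delta$ finishes the proof. ∎

### A.2 Proof of Theorem 1

**The regular case.** Suppose first that $Q$ has density $e^{-W}$, where $W$ is smooth and $\nabla^2W$ lies between two positive multiples of $I$. Let $T=\nabla\Phi$ be the Brenier map from $\gamma$ to $Q$, and put $H=\nabla^2\Phi$. The potential $\Phi$ is smooth by Caffarelli's regularity theory (see [3]). The contraction theorem [2], applied to $T$ and to its inverse, shows that $H$ and $H^{-1}$ are bounded.

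The change of variables formula reads
$$
\log\det H(x)=W(T(x))-\tfrac12|x|^2+\text{const}.\tag{8}
$$
Define
$$
\mathsf Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla W(T),\nabla u\rangle.
$$
Differentiating (8) once gives $\operatorname{tr}(H^{-1}\partial_iH)=(H\nabla W(T))_i-x_i$. By the symmetry of the third derivatives $\Phi_{ijl}$,
$$
\sum_i\partial_i(H^{-1})_{ij}=-\sum_l\operatorname{tr}(H^{-1}\partial_lH)(H^{-1})_{lj}=\big(H^{-1}x-\nabla W(T)\big)_j .
$$
Therefore $\mathsf Lu=\gamma^{-1}\operatorname{div}(\gamma H^{-1}\nabla u)$, so $\mathsf L$ is symmetric in $L^2(\gamma)$ when one of the two functions has compact support.

Differentiating (8) twice in direction $i$ gives
$$
\mathsf LH_{ii}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_iH)+\big(H\,\nabla^2W(T)\,H\big)_{ii}-1.\tag{9}
$$
The middle term is nonnegative because $W$ is convex.

Now let $u=\frac13\operatorname{tr}H^3$, so that
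$$
\partial_{ll}u=\operatorname{tr}(H^2\partial_{ll}H)+2\operatorname{tr}\big(H(\partial_lH)^2\big).
$$
Fix a point, and choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ there. By (9),
$$
\mathsf Lu=\sum_i\lambda_i^2\,\mathsf LH_{ii}+2\sum_{i,j,l}\frac{\lambda_i}{\lambda_l}\Phi_{ijl}^2
\ \ge\ \sum_{i,j,l}\Big(\frac{\lambda_i^2}{\lambda_j\lambda_l}+2\,\frac{\lambda_i}{\lambda_l}\Big)\Phi_{ijl}^2-\sum_i\lambda_i^2 .
$$
Since $\Phi_{ijl}$ is symmetric, we may average its coefficient over the three cyclic shifts of $(i,j,l)$. For each of the two ratios, the three shifted values have product 1, so their average is at least 1. Hence, at every point,
$$
\mathsf Lu\ge3\|D^2T\|_{\rm HS}^2-\|DT\|_{\rm HS}^2.\tag{10}
$$

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals 1 near the origin, and put $\chi_s(x)=\chi(x/s)$. The functions $u$ and $H^{-1}$ are bounded, and $\nabla W(T)$ grows at most linearly. Thus
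$$
\int\chi_s\,\mathsf Lu\,d\gamma=\int u\,\mathsf L\chi_s\,d\gamma\to0\qquad\text{as }s\to\infty.
$$
Integrating (10) against $\chi_s$ and applying Fatou's lemma proves (5).

In terms of Hermite components, (5) says $3\sum_jj(j-1)\|T_j\|^2\le\sum_jj\|T_j\|^2$. Since $3j^2-4j\ge j^2$ for $j\ge2$,
$$
\sum_{j\ge2}j^2\|T_j\|^2\le\sum_{j\ge2}(3j^2-4j)\|T_j\|^2\le\|T_1\|^2\le\operatorname{tr}\operatorname{Cov}(Q).
$$
With $\pi=\sum_{j\le k}T_j$ we obtain
$$
W_2(Q,\pi_\#\gamma)^2\le\|T-\pi\|^2\le\operatorname{tr}\operatorname{Cov}(Q)/(k+1)^2.
$$

**The general case.** Let $Q^s$ have density proportional to $e^{-s|x|^2}$ times that of $Q*N(0,sI)$. Its potential is smooth, with Hessian between $2sI$ and $(2s+1/s)I$, and $W_2(Q^s,Q)\to0$ as $s\to0$. The polynomials constructed for $Q^s$ are bounded in a finite-dimensional subspace of $L^2(\gamma;\mathbb R^d)$. Any subsequential limit satisfies the claim. ∎

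### A.3 Proof of Lemma 2

Polynomial maps of degree at most $k$ form a space of dimension $d\binom{d+k}k\le d^{3k}$. For $Q\in\mathcal Q$, the map from Theorem 1 has norm at most $\sqrt{B^2+R^2}+R/2\le2B$.

Take an $(R/k)$-net of this ball with at most $(1+4Bk/R)^{d^{3k}}$ elements. Every $Q\in\mathcal Q$ is within $W_2$-distance $2R/k$ of $\pi_\#\gamma$ for some $\pi$ in the net. For each $\pi$ that arises in this way, keep one such $Q$. The kept distributions form the required net. ∎

### A.4 Proof of Lemma 3

We use the following known bound. Let $X$ be log-concave with mean zero and identity covariance, and let $Z\sim\gamma$ be independent of it. Put $A_t(y)=\operatorname{Cov}(X\mid X+\sqrt tZ=y)$. Then
$$
\mathbb P\big(\|A_t(X+\sqrt tZ)\|_{\rm op}\ge2\big)\le e^{-t/C}\qquad\text{for all }t\ge\tau:=C\log d,\tag{11}
$$
where we take $C$ large enough that $\tau\ge2$.

Klartag and Lehec [11, Lemma 5.2] prove this, in the time variable $1/t$, with threshold $C\kappa_d^2\log d$. Here $\kappa_d$ is the supremum of $\|\mathbb E\langle X,v\rangle XX^\top\|_{\rm HS}$ over such $X$ and unit vectors $v$. The bound $\kappa_d\le C$ is proved in [16]; see also [13, Theorem 2]. The earlier threshold $C\log^2d$ of [12, Theorem 61] would cost a factor $\sqrt{\log d}$ in the lemma.

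**Step 1: the bound in terms of $\sigma$.** We show the following for any log-concave density $\nu$ with covariance at most $\sigma^2I$:

> $\mathcal F$ splits into at most $(9/\delta)^{\binom{d+k}k}$ cells of $L^2(\nu)$-diameter at most $\delta+CL\sigma\sqrt{\log d/k}$.

After an affine change of variables, $X\sim\nu$ has mean zero and identity covariance, and the functions are $L\sigma$-Lipschitz. Let $\rho_t=e^{-V_t}$ be the density of $X+\sqrt tZ$. It is log-concave, and
$$
0\preceq\nabla^2V_t=I/t-A_t/t^2\preceq I/t.
$$

Fix $0<t_1<\tau$ and $t_2>\max\{\tau,d\}$. On $[t_1,t_2]$ the flow $\dot y_t=\frac12\nabla V_t(y_t)$ has a smooth, globally Lipschitz vector field. By the heat equation it carries $\rho_{t_1}$ to $\rho_t$. Let $S$ be the diffeomorphism $y_{t_2}\mapsto y_{t_1}$. Grönwall's inequality gives
$$
\|DS(y_{t_2})\|_{\rm op}^2\le\exp\Big(-\int_{t_1}^{t_2}\lambda_{\min}\big(\nabla^2V_t(y_t)\big)\,dt\Big).
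$$

Put $\iota_t=\mathbf 1\{\|A_t(y_t)\|_{\rm op}\ge2\}$. The integrand is nonnegative, and it is at least $(1-\iota_t)/t-2/t^2$. The function $a(t)=\tau\exp(\int_\tau^t\iota_s\,ds/s)$ satisfies $a(t)\le t$, and hence $a'(t)\le\iota_t$ almost everywhere. It follows that
$$
t_2\|DS(y_{t_2})\|_{\rm op}^2\le e^{2/\tau}a(t_2)\le e\Big(\tau+\int_\tau^{t_2}\iota_t\,dt\Big).
$$
When $y_{t_2}\sim\rho_{t_2}$, each $y_t$ has law $\rho_t$. By (11), the right side then has expectation at most $C\log d$.

Let $\gamma_t$ be the density of $N(0,tI)$. Jensen's inequality gives
$$
\rho_t(y)=\gamma_t(y)\,\mathbb E\,e^{(\langle y,X\rangle-|X|^2/2)/t}\ge e^{-d/(2t)}\gamma_t(y).\tag{12}
$$
To each $f\in\mathcal F$ associate $F(z)=f(S(\sqrt{t_2}\,z))$. By (12) and the bound on $DS$, we have $\int|\nabla F|^2d\gamma\le CL^2\sigma^2\log d$. The Hermite truncation $F_{\le k}$ therefore satisfies
$$
\|F-F_{\le k}\|\le CL\sigma\sqrt{\log d/k},\qquad \|F_{\le k}\|\le1.
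$$

Split the unit ball of the polynomials of degree at most $k$ into at most $(9/\delta)^{\binom{d+k}k}$ sets of diameter at most $\delta/2$. Group the functions $f$ by the set that contains $F_{\le k}$. If $f,g$ have associated functions $F,G$, then (7) and (12) give
$$
\|f-g\|_{L^2(\nu)}\le\|f-g\|_{L^2(\rho_{t_1})}+2L\sigma\sqrt{dt_1}\le\|F-G\|+\sqrt{d/(2t_2)}+2L\sigma\sqrt{dt_1}.
$$
Choosing $t_1$ and $t_2$ so that the last two terms total at most $\delta/2$ completes Step 1.

**Step 2: the bound in terms of $R$.** Cut a log-concave distribution by the hyperplane through its mean orthogonal to a top eigenvector of its covariance. Both pieces are log-concave. Let $\xi$ be the centered coordinate along that eigenvector. By the law of total variance, the cut lowers the average total variance by at least
$$
\operatorname{Var}\big(\mathbb E[\xi\mid\operatorname{sign}\xi]\big)\ge(\mathbb E|\xi|)^2\ge c\,\mathbb E\xi^2.
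$$
The last inequality is the equivalence of moments of a log-concave variable.

Starting from $Q$, cut every piece in this way for $J=\lceil k\log d\rceil$ rounds. The total decrease is at most $R^2$. At some stage, therefore, $Q=\sum_iw_i\nu_i$ has at most $2^J\le2d^k$ log-concave pieces, and their covariance norms $\sigma_i^2$ satisfy $\sum_iw_i\sigma_i^2\le CR^2/J$.

Apply Step 1 to each $\nu_i$ and intersect the partitions. There are at most $\exp(d^{Ck}\log(2/\delta))$ cells. By Minkowski's inequality, each has $L^2(Q)$-diameter at most
$$
\delta+CL\Big(\frac{\log d}k\sum_iw_i\sigma_i^2\Big)^{1/2}\le\delta+\frac{CLR}k.
$$
The better of this partition and the one from Step 1 proves the lemma. ∎

### A.5 Proof of Proposition 1

For each $K$-tuple $(Q_1',\dots,Q_K')$ from the net of Lemma 2, intersect the $K$ partitions given by Lemma 3, and choose one function from each nonempty cell. Let $\mathcal G$ contain all the chosen functions. The two lemmas give the bound on $\log|\mathcal G|$.

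Now let $P'=\sum_jw_jQ_j\in\mathcal Q_K$ and $f\in\mathcal F$. Choose net elements with $W_2(Q_j,Q_j')\le4R/k$, and let $g$ represent the cell of $f$ for this tuple. By (7),
$$
\|f-g\|_{L^2(Q_j)}\le\delta+CLR/k\qquad\text{for every }j.
$$
The same bound therefore holds in $L^2(P')$, whatever the weights. Apply (7) to $P_X$ and $P'$, and take the infimum over $P'$. ∎

### A.6 Proof of Theorem 2

Write $\mathbb E_n$ for the sample average. Comparing (4) with (6) gives
$$
\sup_\theta|\widehat{\mathcal R}(\theta)-\mathcal R_{\mathcal H}(\theta)|\le\frac1{\alpha_0}\max_{h\in\mathcal H}\Big\{\sup_\theta\big|(\mathbb E_n-\mathbb E)[h\,\ell(\theta;\cdot)]\big|+\big|(\mathbb E_n-\mathbb E)h\big|\Big\}.
$$
Fix $h$. By symmetrization and the contraction principle, the quantity in braces has mean at most $2\mathfrak R_n+n^{-1/2}$. Changing one observation changes it by at most $2/n$.

The bounded differences inequality and a union bound show that, with probability at least $1-\zeta$, the maximum is at most
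$$
2\mathfrak R_n+n^{-1/2}+\sqrt{2\log(|\mathcal H|/\zeta)/n}.
$$
Since $|\mathcal H|\le(\sqrt n+2)|\mathcal G|$, Lemma 1 and Proposition 1 give the bound on $\sup_\theta|\widehat{\mathcal R}-\mathcal R|$. The excess risk of $\widehat\theta$ is at most twice this supremum. ∎

### A.7 Proof of Proposition 2

By Hoeffding's inequality, with probability at least $1-\zeta$, the empirical and population squared $L^2$ distances differ by at most $s^2$ for all pairs in $\mathcal G$.

Let $\mathcal G'$ be a maximal subset whose pairwise empirical distances exceed $2s$. On this event, $\mathcal G'$ is a $3s$-net of $\mathcal G$ in $L^2(P_X)$, and its pairwise population distances exceed $s$.

Apply Lemma 3 to each true group, with $\delta=s/2$ and $k=\lceil1+CL^2\sigma^2\log d/s^2\rceil$, and intersect the partitions. Each cell has $L^2(P_X)$-diameter at most $s$, so it contains at most one member of $\mathcal G'$. ∎

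### A.8 Proof of Theorem 3

By rescaling, assume $\sigma=1$. Set
$$
p=\lceil8\log(6dn^2)\rceil,\qquad b=\lfloor d/p\rfloor,\qquad r=\sqrt p/2.
$$
We divide the coordinates into $b$ blocks of size $p$. Any remaining coordinates are independent standard Gaussians under every distribution below.

#### The construction in one block

Let $\beta$ be the standard Gaussian on $\mathbb R^p$ conditioned on $|x|\le r$. For $u$ uniform on the unit sphere, put $\psi(a)=\mathbb E(u_1-a)_+$.

A pair $(u,s)\in S^{p-1}\times[r/2,r]$ represents the constraint $\langle u,x\rangle\le s$. Let $\Pi$ be a Poisson process of constraints with intensity
$$
\lambda=\frac{1}{r\psi(1/2)}\,(\text{uniform probability})\otimes(\text{Lebesgue measure}).
$$
Write $E(x)=\{(u,s):\langle u,x\rangle>s\}$ for the set of constraints that $x$ violates. For $|x|\le r$,
$$
\Lambda(x):=\lambda(E(x))=\frac{\mathbb E(\langle u,x\rangle-r/2)_+}{r\psi(1/2)}.
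$$
This function is convex and rotation invariant, with values in $[0,1]$.

Let
$$
v_\Pi(x)=\max_{(u,s)\in\Pi}(\langle u,x\rangle-s)_+,
$$
with an empty maximum equal to zero. It is convex and 1-Lipschitz, and its value at $x$ is determined by $\Pi\cap E(x)$.

Define $\nu_0\propto e^{-\Lambda}\beta$, and let $\nu_\Pi$ be $\beta$ conditioned on the convex set $\{v_\Pi=0\}$. This set contains the ball of radius $r/2$. Both laws are strongly log-concave at scale 1, and
$$
\frac{d\nu_\Pi}{d\nu_0}(x)=\frac{e^{\Lambda(x)}\,\mathbf 1\{\Pi\cap E(x)=\emptyset\}}{N_\Pi},\tag{13}
$$
where $N_\Pi>0$ is the normalizing constant.

We need two properties. First, rotation invariance and the standard bound on spherical caps show that every constraint satisfies
$$
\nu_0(\langle u,x\rangle>s)\le\mathbb P(u_1>\tfrac12)\le\omega:=e^{-p/8}.\tag{14}
$$
Second, if $x\sim\nu_0$ is independent of $\Pi$, then
$$
\mathbb P\big(v_\Pi(x)\ge r/p\big)\ge c_0:=\frac{1-e^{-1/25}}{2e}.\tag{15}
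$$

To prove (15), rescale by $1-1/p$ to get
$$
\beta\big(|x|\le(1-1/p)r\big)\le(1-1/p)^pe^{r^2/p}\le e^{-3/4}<\tfrac12.
$$
Since $\nu_0\ge\beta/e$, the shell $|x|>(1-1/p)r$ has $\nu_0$-mass at least $1/(2e)$. For $x$ in this shell, the constraints violated by at least $r/p$ have intensity
$$
\frac{\mathbb E(|x|u_1-r/2-r/p)_+}{r\psi(1/2)}\ge\frac{\psi(1/2+2/p)}{\psi(1/2)}.
$$
The density of $u_1$ is proportional to $(1-w^2)^{(p-3)/2}$. The substitution $1-w'=(1-4/p)(1-w)$ maps $[\frac12,1]$ onto $[\frac12+\frac2p,1]$ and has $1+w'\ge1+w$. It shows that the last ratio is at least $(1-4/p)^{(p+1)/2}$, which exceeds $1/25$ for $p\ge8$. This proves (15).

#### Separating the objectives

Let $\mathbf\Pi=(\Pi^1,\dots,\Pi^b)$ consist of independent copies of $\Pi$. Let $Q_\circ$ have independent blocks with law $\nu_0$, and let $Q_{\mathbf\Pi}$ have independent blocks with laws $\nu_{\Pi^j}$. Both are strongly log-concave at scale 1, with means of norm at most $\sqrt d$.

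Writing $x^j$ for the $j$th block of $x$, set
$$
D=\sqrt{\frac{c_0b}{2}}\cdot\frac rp,\qquad
\phi_{\mathbf\Pi}(x)=\Big(1-\frac1D\Big(\sum_{j=1}^bv_{\Pi^j}(x^j)^2\Big)^{1/2}\Big)_+,\qquad
\bar\phi=\mathbb E_{\mathbf\Pi}\,\phi_{\mathbf\Pi}.
$$
The functions $\phi_{\mathbf\Pi}$ and $\bar\phi$ are $(1/D)$-Lipschitz, and $\phi_{\mathbf\Pi}=1$ almost surely under $Q_{\mathbf\Pi}$.

With a small enough constant, the hypothesis of the theorem gives $b\ge(8/c_0)\log(4/\alpha_0)$. In particular, $D\ge c\sqrt d/p$. The function $\phi_{\mathbf\Pi}$ vanishes whenever at least $c_0b/2$ blocks satisfy the event in (15). Chernoff's bound therefore gives
$$
\int\bar\phi\,dQ_\circ\le e^{-c_0b/8}\le\alpha_0/4.\tag{16}
$$

Let $a=\min\{1,2LD\}$, and define members of $\mathfrak P$ by
$$
\begin{aligned}
P_{\mathbf\Pi}:&\quad X\sim\tfrac12Q_\circ+\tfrac12Q_{\mathbf\Pi},&&\mathbb E[Y\mid X]=a\big(\phi_{\mathbf\Pi}(X)-\tfrac34\big),\\
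P_\circ:&\quad X\sim Q_\circ,&&\mathbb E[Y\mid X]=a\big(\tfrac12+\tfrac12\bar\phi(X)-\tfrac34\big).
\end{aligned}
$$
Under either law, $\mathcal R(\theta)=\frac12+\frac\theta2\sup_{Q\le P_X/\alpha_0}\mathbb E_Q\,\mathbb E[Y\mid X]$.

- Under $P_{\mathbf\Pi}$, the subpopulation $Q_{\mathbf\Pi}$ shows that the supremum is $a/4$. The excess risk of $\theta$ is $a\theta/8$.
- Under $P_\circ$, inequality (16) shows that the supremum is at most $-a/8$. The excess risk of $\theta$ is at least $a(1-\theta)/16$.

Averaging over $\mathbf\Pi$, and then over the two cases, yields
$$
\mathcal M_n\ge\frac a{32}\Big(1-\big\|P_\circ^n-\mathbb E_{\mathbf\Pi}P_{\mathbf\Pi}^n\big\|_{\rm TV}\Big).\tag{17}
$$

#### Bounding the variation distance

Assign each observation to $I_0$ or $I_1$ by a fair coin. Given the assignment, consider two experiments in a single block. Each outputs pairs $(x_i,\Pi_i)_{i\le n}$.

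- **Shared process.** Draw $\Pi$. Draw $x_i\sim\nu_0$ for $i\in I_0$ and $x_i\sim\nu_\Pi$ for $i\in I_1$, independently. Set $\Pi_i=\Pi\cap E(x_i)$, which is empty for $i\in I_1$.
- **Fresh processes.** Draw all $x_i\sim\nu_0$ independently. For $i\in I_0$, let $\Pi_i$ be an independent Poisson process on $E(x_i)$ with intensity $\lambda$. For $i\in I_1$, set $\Pi_i=\emptyset$.

Run either experiment independently in the $b$ blocks. For each observation, compute the value of $\phi$ from its revealed constraints, and draw $Y_i$ with mean $a(\phi-\frac34)$. The shared experiment then produces $\mathbb E_{\mathbf\Pi}P^n_{\mathbf\Pi}$, and the fresh one produces $P_\circ^n$. It suffices to compare the two experiments in one block for a fixed assignment.

Let $U=\bigcup_iE(x_i)$. Let $\mathcal E$ be the event that no point of any $\Pi_i$ lies in $E(x_j)$ for $j\ne i$. In the fresh experiment, Fubini's theorem and (14) give
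$$
\mathbb P(\mathcal E^c)\le\sum_{i\ne j}\mathbb E\,\lambda\big(E(x_i)\cap E(x_j)\big)\le n^2\omega.
$$

A Poisson process on a set $A$ has density $e^{-\lambda(A)}$ with respect to the reference measure $\sum_m\lambda^{\otimes m}/m!$. On $\mathcal E$, specifying all the $\Pi_i$ in the shared experiment is the same as specifying $\Pi\cap U$, their disjoint union. By (13), the likelihood ratio of the shared to the fresh experiment on $\mathcal E$ is
$$
\exp\Big(\sum_{i=1}^n\Lambda(x_i)-\lambda(U)\Big)\;\mathbb E\big[N_\Pi^{-|I_1|}\,\big|\,\Pi\cap U\big],\tag{18}
$$
where the expectation is under the original Poisson law with the $x_i$ held fixed.

The first factor is at least 1. For the second, the process outside $U$ is independent of $\Pi\cap U$, so
$$
\mathbb P\big(\Pi\cap E(y)=\emptyset\mid\Pi\cap U\big)\le e^{-\lambda(E(y)\setminus U)}.
$$
Using $e^t\le1+2t$ on $[0,1]$, then (14) and $\lambda(U)\le n$, we get
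$$
\mathbb E[N_\Pi\mid\Pi\cap U]\le\int e^{\lambda(E(y)\cap U)}\,\nu_0(dy)\le1+2\lambda(U)\,\omega\le1+2n\omega.
$$
By Jensen's inequality, (18) is at least $(1+2n\omega)^{-n}\ge1-2n^2\omega$.

The two experiments are therefore within variation distance $3n^2\omega$. Summing over blocks gives, for every assignment, a distance of at most
$$
3bn^2e^{-p/8}\le\tfrac12.\tag{19}
$$

#### Conclusion

By (17) and (19), $\mathcal M_n\ge a/64$. Since $D\ge c\sqrt d/p$ and $p\le C\log(2nd)$, the theorem follows. ∎

### A.9 Proof of Corollary 1

**Upper bound.** Take the net of Lemma 2. For each pair of its elements, fix a 1-Lipschitz function, vanishing at the origin, that attains their $W_1$ distance in Kantorovich duality. Let $\widehat Q$ be the net element minimizing $\max_f|\int f\,d\widehat Q-\mathbb E_nf|$ over these functions. Comparing $\widehat Q$ with the net element closest to $Q$ gives
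$$
W_1(\widehat Q,Q)\le\frac{12R}k+2\max_f\big|(\mathbb E_n-\mathbb E)f\big|.
$$

The number of functions has logarithm at most $d^{Ck}$. Each $|f(X)|\le|X|$ has subexponential norm at most $CR$, by Borell's lemma. Take the largest $k$ with $d^{Ck}\le\sqrt n$. Bernstein's inequality bounds the expected maximum by $CRn^{-1/4}$, which gives the claim. If no such $k\ge1$ exists, then $\log n\le2C\log d$ and the point mass at the origin suffices.

**Lower bound.** Rescale so that $R=\sqrt d$. Use the construction of Section A.8 with $\alpha_0=\frac12$ and all observations assigned to $I_1$. By (19), $Q_\circ^n$ and $\mathbb E_{\mathbf\Pi}Q_{\mathbf\Pi}^n$ are within variation distance $\frac12$.

Since $D\phi_{\mathbf\Pi}$ is 1-Lipschitz,
$$
W_1(Q_\circ,Q_{\mathbf\Pi})\ge D\Big(1-\int\phi_{\mathbf\Pi}\,dQ_\circ\Big).
$$
For any estimator, put $\widehat e=\min\{D,W_1(\widehat Q,Q_\circ)\}$. The triangle inequality gives
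$$
W_1(\widehat Q,Q_{\mathbf\Pi})\ge D\Big(1-\int\phi_{\mathbf\Pi}\,dQ_\circ\Big)-\widehat e.
$$
The means of $\widehat e$ under the two sampling laws differ by at most $D/2$. By (16), the risk at $Q_\circ$ and the average risk at $Q_{\mathbf\Pi}$ therefore sum to at least $\frac78D-\frac12D\ge cR/\log n$. ∎
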